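\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm,natbib,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}

\title{Quadratic Discriminant Analysis by Projection\\ in Growing Dimensions}
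\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic discriminant analysis by projection (QDAP) classifies heteroscedastic Gaussian data along the direction with the smallest estimated error. Wu and Hao proved that this direction is consistent when the dimension $p$ is fixed and the optimal direction is unique. We determine its behavior when $p$ may be any fraction, bounded away from one, of the class size $n$. Up to an error of order $\sqrt{\log n/n}$, the true and fitted parameters along the estimated direction solve an explicit deterministic variational problem. No uniqueness, sparsity or spectral gap is assumed. It follows that consistency requires $p/n\to0$. We also obtain sharp rates and closed-form limits of the classification error. Under equal covariances the limit has a jump: QDAP matches linear discriminant analysis (LDA) above an explicit signal level and is a random guess below it. Finally, we construct a corrected rule which is, uniformly over the model, asymptotically at least as accurate as both LDA and QDAP.
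\end{abstract}

\section{Introduction}

Linear and quadratic discriminant analysis (LDA and QDA) are the classical rules for two Gaussian classes. The first ignores any difference between the covariance matrices, and the second estimates about $p^2$ parameters in order to use it. \citet{wu} proposed an intermediate rule, QDA by projection (QDAP). It searches for the one-dimensional (1D) projection on which the fitted QDA rule has the smallest error, and classifies on that line. Their main result, Theorem~2 of their paper, says that the estimated direction converges almost surely to the optimal one, provided that $p$ is fixed and the optimal direction is unique.

QDAP was designed for sample sizes between $p$ and $p^2$, where a theorem for fixed $p$ gives no information. In that range the search overfits, and the fitted means and variances along the selected direction are biased. Exact error limits with $p$ proportional to $n$ are known for LDA, QDA and their regularized versions \citep{wj,yc,elk}. Those rules are explicit functions of the sample moments, whereas the QDAP direction minimizes a nonconvex criterion. To our knowledge, neither a limit nor a rate has been established for it in growing dimensions.

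In this work we describe QDAP for two arbitrary Gaussian classes. We assume only that the best 1D error is bounded away from zero and that $p/n$ is bounded away from one. Theorem~\ref{thm:main} reduces the random minimization to a deterministic one, with a remainder that is free of $p$ and optimal up to a logarithm. The theorem of Wu and Hao follows, together with a converse and sharp rates (Corollary~\ref{cor:rate}). Theorem~\ref{thm:limit} solves the deterministic problem in two models. It shows that the agreement between QDAP and LDA under equal covariances, which holds for fixed $p$, can fail completely. Theorem~\ref{thm:corr} removes the bias from the fitted parameters, and thereby repairs this failure. Related work and the origin of our tools are discussed in Section~\ref{sec:disc}, and all proofs are in the appendix.

\section{Classification by 1D Projection}

\subsection{The estimated direction}

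Consider two equally likely classes $\cN(\mu_k,\Sigma_k)$ on $\R^p$, with $\Sigma_k\succ0$, $k=0,1$. From $n_k$ independent observations of class $k$ we compute the sample mean $\hat\mu_k$ and the unbiased sample covariance $\hat\Sigma_k$. Put $n=\min(n_0,n_1)$ and $N_k=n_k-1$. For $t\in\R^2$ and $\alpha\in\R^p$, write
\begin{gather*}
\delta=\mu_0-\mu_1,\qquad \Sigma(t)=t_0\Sigma_0+t_1\Sigma_1,\qquad \Sigma=\Sigma_0+\Sigma_1,\\
m_k=\alpha^\sT\mu_k,\qquad m=\alpha^\sT\delta,\qquad \sigma_k^2=\alpha^\sT\Sigma_k\alpha .
\end{gather*}
Hats denote the sample versions. Lengths and angles are measured with $\Sigma$, and $\bbS=\{\alpha:\alpha^\sT\Sigma\alpha=1\}$. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $\cE(m,\sigma_0,\sigma_1)$ be the Bayes error for $\cN(m,\sigma_0^2)$ against $\cN(0,\sigma_1^2)$, and set
\[
E(\alpha)=\cE(m,\sigma_0,\sigma_1),\qquad \hat E(\alpha)=\cE(\hat m,\hat\sigma_0,\hat\sigma_1),\qquad E_*=\min_{\bbS}E .
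\]
Throughout, $\hat\alpha\in\bbS$ is any global minimizer of $\hat E$. The QDAP rule $\hat\psi$ projects a new observation on $\hat\alpha$ and applies the Bayes rule of the fitted laws $\cN(\hat m_k,\hat\sigma_k^2)$. The misclassification probability of a rule $\psi$, given the training data, is $\Err(\psi)$.

The overfitting along a direction is measured by
\[
u_k=\hat\sigma_k-\sigma_k,\qquad w_k=(-1)^k(\hat m_k-m_k),
\]
so that $\hat m=m+w_0+w_1$. Fix a nonrandom reference direction $v\in\bbS$, for example a minimizer of $E$. The \emph{profile} of $\alpha\in\bbS$ is
\[
Z(\alpha)=(v^\sT\Sigma\alpha,\ m,\ \sigma_0^2,\sigma_1^2,\ u_0,u_1,\ w_0,w_1)\in\R^8 .
\]
Thus $Z(\hat\alpha)$ determines the angle between $\hat\alpha$ and $v$, as well as $E(\hat\alpha)$, $\hat E(\hat\alpha)$ and $\Err(\hat\psi)$. By dominated convergence, $\Err(\hat\psi)$ is a continuous function of the profile wherever the two fitted laws differ.

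\subsection{A deterministic counterpart}

When $\Sigma(t)\succ0$, let $\tau_k(t)=\tr\{\Sigma_k\Sigma(t)^{-1}\}/n_k$. Define $\cF$ as the set of all
\[
z=(a,\sigma_0^2,\sigma_1^2,u_0,u_1,w_0,w_1)\in\R^p\times[0,1]^2\times\R^4
\]
such that $\sigma_0^2+\sigma_1^2=1$ and
\begin{equation}\label{eq:F}
a^\sT\Sigma(t)a+\sum_{k=0}^1\frac{u_k^2+w_k^2}{\tau_k(t)}\le t_0\sigma_0^2+t_1\sigma_1^2
\qquad\text{whenever }\Sigma(t)\succ0 .
\end{equation}
Here the coordinates of $z$ are free variables, and one entry of $t$ may be negative. The set $\cF$ is nonrandom, compact and convex. One may think of $a$ as the part of a direction that does not depend on the sampling noise. Then \eqref{eq:F} says how much of $a$ must be given up in exchange for a given amount of overfitting.

The profile of $z$ is $\Pi z=(v^\sT\Sigma a,\ \delta^\sT a,\ \sigma_0^2,\sigma_1^2,u_0,u_1,w_0,w_1)$. Its fitted parameters are $\tilde m=\delta^\sT a+w_0+w_1$ and $\tilde\sigma_k=\sigma_k+u_k$. The deterministic counterpart of QDAP is the problem
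\begin{equation}\label{eq:V}
V=\min_{z\in\cF}\tilde E(z),\qquad \tilde E(z)=\cE(\tilde m,\tilde\sigma_0,\tilde\sigma_1).
\end{equation}

\subsection{A corrected method}

Call $(\alpha,b,s)\in\R^p\times\R\times\R^2$ an \emph{extreme triple} if
\begin{equation}\label{eq:triple}
\hat\Sigma(s)\succeq0,\qquad \hat\Sigma(s)\alpha=b\hat\delta,\qquad \alpha^\sT\hat\Sigma\alpha=1,\qquad b^2+\|s\|^2=1 .
\end{equation}
If $\hat\Sigma(s)$ is invertible, then $\alpha\propto\hat\Sigma(s)^{-1}\hat\delta$. This is the sample version of the one-parameter family that \citet{ab} introduced for linear rules, and it contains the LDA direction. The QDAP direction is covered too.

\begin{proposition}\label{prop:triple}
If $\hat\Sigma_0,\hat\Sigma_1\succ0$, every minimizer of $\hat E$ is proportional to the vector $\alpha$ of an extreme triple.
\end{proposition}

With $\rho=n^{-1/2}\log n$, attach to each extreme triple the corrected parameters
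\begin{equation}\label{eq:check}
\check\sigma_k=\frac{\hat\sigma_k}{1-s_k\vartheta_k},\qquad
\check m_k=\hat m_k-\frac{(-1)^k\,b\,\vartheta_k}{1-s_k\vartheta_k},\qquad
\vartheta_k=\frac{\tr[\hat\Sigma_k\{\hat\Sigma(s)+\rho\hat\Sigma\}^{-1}]}{N_k}.
\end{equation}
They depend on the data only. Algorithm~\ref{alg} uses them to choose both the direction and the boundary. It is well defined on the event of Theorem~\ref{thm:corr}; whenever it is not, any rule may be returned.

\begin{algorithm}
\caption{Corrected QDAP}\label{alg}
\begin{algorithmic}[1]
\State Choose an extreme triple $(\alpha,b,s)$ that minimizes $\cE(\check m_0-\check m_1,\check\sigma_0,\check\sigma_1)$.
\State Return the rule $\check\psi$ that projects on $\alpha$ and applies the Bayes rule of the laws $\cN(\check m_k,\check\sigma_k^2)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}

Our standing assumption is that, for some $\kappa\in(0,1/2)$,
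\begin{equation}\label{eq:A}
E_*\ge\kappa\qquad\text{and}\qquad p\le(1-\kappa)n .
\end{equation}
The positive constants $c$ and $C$ depend on $\kappa$ alone and may change from one use to the next. Let $\eps=\sqrt{\log n/n}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and fix $v\in\bbS$. With probability at least $1-Cn^{-2}$, both of the following hold.
\begin{enumerate}
\item For every $\alpha\in\bbS$ there is $z\in\cF$ with $\|Z(\alpha)-\Pi z\|\le C\eps$.
\item For every $z\in\cF$ there is $\alpha\in\bbS$ with $\hat E(\alpha)\le\tilde E(z)+C\eps$.
\end{enumerate}
On this event, every minimizer $\hat\alpha$ of $\hat E$ satisfies
\begin{equation}\label{eq:main}
|\hat E(\hat\alpha)-V|\le C\eps,\qquad
\dist\Bigl(Z(\hat\alpha),\ \{\Pi z:\ z\in\cF,\ \tilde E(z)\le V+C\eps\}\Bigr)\le C\eps .
\end{equation}
\end{theorem}

No remainder of order $o(n^{-1/2})$ is possible, since $\hat E$ fluctuates on the scale $n^{-1/2}$ already for $p=1$. Note also that $\eps\ll p/n$ as soon as $n\log n\ll p^2$. So the theorem resolves the effect of dimension over essentially the whole range for which QDAP was proposed. Its first consequence concerns consistency.

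\begin{corollary}\label{cor:rate}
On the event of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item $E(\hat\alpha)-E_*\le C\sqrt{(p+\log n)/n}$.
\item If $E_*\le\frac12-\kappa$ and $p^2\ge Cn\log n$, then
\[
E(\hat\alpha)-E_*+c\,p/n\le C\sqrt{p/n}\,\sin\angle(\hat\alpha,v).
\]
In particular, $\sin^2\angle(\hat\alpha,v)\ge cp/n$.
\item If, in addition, $E(\alpha)-E_*\ge\kappa\sin^2\angle(\alpha,v)$ for all $\alpha$, then both $\sin^2\angle(\hat\alpha,v)$ and $E(\hat\alpha)-E_*$ lie between $cp/n$ and $Cp/n$.
\end{enumerate}
\end{corollary}

By part~1 and the Borel--Cantelli lemma, $E(\hat\alpha)-E_*\to0$ almost surely whenever $p/n\to0$. A fixed model satisfies \eqref{eq:A} for large $n$, and compactness then shows that $\hat\alpha$ approaches the set of minimizers of $E$. This contains Theorem~2 of \citet{wu}. Part~2 is a converse that applies to every sequence of models with \eqref{eq:A} and $E_*\le\frac12-\kappa$: unless $p/n\to0$, the estimate approaches no nonrandom sequence of directions.

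When $p/n$ has a positive limit, solving \eqref{eq:V} gives the limiting error. We do this for the two basic ways in which classes can differ. Let $P(h)=\artanh(h)/h$. For $0<\gamma<1$ put $h_*=\sqrt{\gamma/(2-\gamma)}$, $x_*=\sqrt{P(h_*)}$, and
\begin{align*}
\Delta_c^2&=(4-2\gamma)\Bigl[\Phi^{-1}\Bigl(\tfrac12+\Phi\bigl((1+h_*)x_*\bigr)-\Phi\bigl((1-h_*)x_*\bigr)\Bigr)\Bigr]^2-2\gamma,\\
\ell_c&=\frac{1+\sqrt{2\gamma-\gamma^2}}{1-\gamma}.
\end{align*}

\begin{theorem}\label{thm:limit}
Let $n_0=n_1=n\to\infty$ and $p/n\to\gamma\in(0,1)$. The limits below hold almost surely.
\begin{enumerate}
\item Let $\Sigma_0=\Sigma_1$, and let $\Delta^2=\delta^\sT\Sigma_0^{-1}\delta>0$ be fixed. Then $\Delta_c^2>0$, and both $\Err(\hat\psi)$ and $E(\hat\alpha)$ converge to
\[
\Phi\Bigl(-\frac{\Delta^2}{2}\sqrt{\frac{1-\gamma/2}{\Delta^2+2\gamma}}\Bigr)\quad\text{if }\Delta^2>\Delta_c^2,
\qquad\text{and to }\ \frac12\quad\text{if }\Delta^2<\Delta_c^2 .
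\]
\item Let $\delta=0$, $\Sigma_0=I$ and $\Sigma_1=\diag(\ell,1,\dots,1)$, with $\ell>1$ fixed. If $\ell\le\ell_c$, then $\Err(\hat\psi)\to\frac12$. If $\ell>\ell_c$, then $\Err(\hat\psi)\to\Phi(-\xi)+\Phi(\xi g/\ell)-\frac12$, where
\[
g=\sqrt{\frac{\ell(\ell-1+\gamma)}{\ell(1-\gamma)-1}},\qquad
\xi=\Bigl(1-\frac{\gamma\ell}{\ell-1}\Bigr)\sqrt{\frac{g^2\log g^2}{g^2-1}} .
\]
\end{enumerate}
\end{theorem}

The first expression in part~1 is the limiting error of LDA, for every $\Delta>0$ \citep{wj}. Hence QDAP loses nothing against LDA above the threshold. Below it, QDAP prefers a spurious difference of variances and loses the entire signal. For $\gamma=1/2$ we have $\Delta_c^2\approx0.79$, and the error jumps from about $40\%$ to $50\%$. For $\gamma=0.9$ we have $\Delta_c^2\approx3.8$, and it jumps from about $28\%$. As $\gamma\to0$, Taylor expansion gives $\Delta_c^2\sim(8/e-2)\gamma$. The choice $\Delta^2=\gamma/2$ therefore shows that the order $\sqrt{p/n}$ in part~1 of Corollary~\ref{cor:rate} is attained. In part~2, $\ell_c$ and $g^2$ are the known threshold and outlier of a spiked Fisher matrix \citep{wy}. What is added here is the error of QDAP, which also searches over the noise in the sample means.

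The correction \eqref{eq:check} removes the failure in part~1. It works in every model, including those in which \eqref{eq:V} has several solutions.

\begin{theorem}\label{thm:corr}
Assume \eqref{eq:A}. With probability at least $1-Cn^{-2}$, all extreme triples satisfy
\[
c\le1-s_k\vartheta_k\le C,\qquad |\check m_k-m_k|+|\check\sigma_k-\sigma_k|\le C\sqrt\rho,\qquad k=0,1 .
\]
On this event $\Err(\check\psi)\le E(\alpha)+C\sqrt\rho$ for every extreme triple. In particular,
\[
\Err(\check\psi)\le\min\{\Err(\hat\psi),\ \Err(\mathrm{LDA})\}+Cn^{-1/4}\sqrt{\log n}.
\]
\end{theorem}

\section{Numerical Studies}

We compare Theorem~\ref{thm:limit} with the QDAP errors published in Tables~1 and~4 of \citet{wu}, where $p=50$. No new simulations were run. Their Model~1 falls under part~1 with $\Delta^2=50/9$, which is above the threshold in all five cases. After a rotation, their Model~4 falls under part~2 with $\ell=101$. Every limit in Table~\ref{tab} is within two standard errors of the simulated value.

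\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{Model 1}&\multicolumn{2}{c}{Model 4}\\
$n_0+n_1$&$\gamma$&Limit&Simulated&Limit&Simulated\\
\midrule
200&1/2&17.37&17.46 (0.18)&19.06&19.53 (0.26)\\
300&1/3&15.47&15.42 (0.14)&14.03&13.93 (0.16)\\
400&1/4&14.55&14.65 (0.13)&12.42&12.41 (0.12)\\
500&1/5&14.01&14.06 (0.11)&11.69&11.71 (0.11)\\
600&1/6&13.66&13.67 (0.12)&11.28&11.18 (0.10)\\
\bottomrule
\end{tabular}
\caption{QDAP error in percent: limits from Theorem~\ref{thm:limit}, and simulated means (standard errors) reported by Wu and Hao.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

We have replaced the fixed-dimension consistency of QDAP by a finite-sample description that remains accurate when $p$ is proportional to $n$. Like the theorem of Wu and Hao, our results concern global minimizers of $\hat E$, which a local search need not find.

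Several lines of work are close to ours. \citet{bkn} and \citet{mz} study which empirical distributions arise as projections of isotropic Gaussian data. The latter paper expresses minimal empirical risks as variational problems over such a feasible set, gives inner and outer bounds on that set, and finds its exact Wasserstein radius for 1D projections. We have borrowed this point of view. Indeed, $u_k^2+w_k^2$ is a squared Wasserstein distance, and a coordinate vector $t$ in \eqref{eq:F} gives their radius. Here there are two arbitrary covariance matrices, and the bound is shown to be attained.

Part~1 of Theorem~\ref{thm:main} uses the comparison inequality of \citet{gordon}, in the manner of \citet{toh} and \citet{han}. The usual converse of that inequality needs convexity, which our problem lacks. For spectral edges, matching lower bounds follow from \citet{bcsv}, with an error of order $n^{-1/4}(\log n)^{3/4}$ in the proportional scaling. Their limit is given by a formula of \citet{lehner}, which is similar in spirit to \eqref{eq:F}. To reach the error $\eps$ we argue directly, comparing resolvents at two nearby real points. The combination of Gaussian integration by parts with the Poincar\'e inequality is standard \citep{ht}. Lemma~\ref{lem:rank} is the random-sign argument used for the S-lemma by \citet{btn}.

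Bias-corrected error estimates have been used to tune regularized and linear rules \citep{elk,niyazi}. Theorem~\ref{thm:corr} follows this idea, for directions at which $\hat\Sigma(s)$ may be singular. Sparse quadratic rules \citep{gw,cz,ww} allow $p>n$, under structural assumptions that we do not make.

Some questions remain. Our proofs use normality in an essential way. When \eqref{eq:V} has several solutions, as at $\Delta^2=\Delta_c^2$, we do not determine the probability with which each is selected. We also do not know whether the rate in Theorem~\ref{thm:corr} is optimal.

\appendix
\section{Appendix}

\subsection{Preliminaries and Proof of Proposition~\ref{prop:triple}}

By enlarging $C$ in the probability bounds, we may assume that $n$ exceeds any constant depending on $\kappa$. All statements are affine invariant, so we take $\Sigma=I$ with $\Sigma_0$ and $\Sigma_1$ diagonal. On $\{\sigma_0^2+\sigma_1^2=1\}$, the error $\cE$ tends to zero uniformly as $|m|\to\infty$ or $\min_k\sigma_k\to0$. Hence \eqref{eq:A} gives
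\[
cI\preceq\Sigma_k\preceq I,\qquad\|\delta\|\le C .
\]
Apply \eqref{eq:F} with $t=(1,1)$, with $t$ a coordinate vector, and with $t$ a coordinate vector minus $(c/2)(1,1)$. This shows that on $\cF$
\begin{equation}\label{eq:Fb}
\|a\|\le1,\qquad u_k^2+w_k^2\le\sigma_k^2\,p/n_k,\qquad \sigma_k\ge c,\qquad\tilde\sigma_k\ge c .
\end{equation}

We represent the data as
\[
\hat\Sigma_k=X_k^\sT X_k,\qquad X_k=G_k\Sigma_k^{1/2}/\sqrt{N_k},\qquad \zeta_k=(-1)^k(\hat\mu_k-\mu_k)\sim\cN(0,\Sigma_k/n_k).
\]
Here $G_k$ is an $N_k\times p$ standard Gaussian matrix, and $G_0,G_1,\zeta_0,\zeta_1$ are independent. The singular values of $G_k$ lie in $\sqrt{N_k}\pm(\sqrt p+x)$ with probability at least $1-2e^{-x^2/2}$ \citep{ds}. So, for suitable constants $c_1$ and $C_1$, the event
\[
\cG=\{c_1I\prec\hat\Sigma_k\prec C_1I,\ \ \|\zeta_k\|\le C_1,\ \ k=0,1\}
\]
has probability at least $1-Ce^{-cn}$. For a Lipschitz function $f$ of a standard Gaussian vector, we use the Poincar\'e inequality $\Var f\le\Ex\|\nabla f\|^2$ and the concentration bound $\mathrm P(|f-\Ex f|\ge x)\le2\exp\{-x^2/(2\,\mathrm{Lip}(f)^2)\}$.

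\begin{lemma}\label{lem:E}
The function $\cE$ is scale invariant, even in $m$, and strictly decreasing in $|m|$. On $\{\sigma_0,\sigma_1\ge c\}$, the error of any fixed rule on the line is $C$-Lipschitz in $(m_0,m_1,\sigma_0,\sigma_1)$, and hence so is $\cE$.
\end{lemma}

\begin{proof}
The invariances are clear. The derivatives of a normal density in its two parameters have $L^1$ norm at most $2/\sigma$, which gives the Lipschitz property. If $\sigma_0=\sigma_1$, then $\cE=\Phi(-|m|/2\sigma_0)$. Otherwise we may take $\sigma_0>\sigma_1$ and $m\ge0$. The Bayes rule assigns to class~1 a bounded interval centered at $-m\sigma_1^2/(\sigma_0^2-\sigma_1^2)\le m$. Increasing $m$ strictly lowers the class~0 probability of this interval, and therefore lowers $\cE$.
\end{proof}

\begin{lemma}\label{lem:bessel}
Let $\xi_k,\zeta_k\sim\cN(0,\Sigma_k/n_k)$, $k=0,1$, be independent, and let $\alpha$ be any square integrable random vector. Then \eqref{eq:F} holds for
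\[
a=\Ex\alpha,\qquad\sigma_k^2=\Ex\,\alpha^\sT\Sigma_k\alpha,\qquad u_k=\Ex\,\xi_k^\sT\alpha,\qquad w_k=\Ex\,\zeta_k^\sT\alpha .
\]
\end{lemma}

\begin{proof}
Use the inner product $\langle x,x'\rangle=\Ex\,x^\sT\Sigma(t)x'$. The five vectors $a$, $\Sigma(t)^{-1}\xi_k$, $\Sigma(t)^{-1}\zeta_k$ are orthogonal, and the last four have squared norms $\tau_k(t)$. Their inner products with $\alpha$ are $a^\sT\Sigma(t)a$, $u_k$ and $w_k$. So \eqref{eq:F} is Bessel's inequality.
\end{proof}

Let $\cK\subset\R^4$ be the convex cone of finite sums of the vectors
\[
\bigl(\lambda^2,\ -2\lambda\hat m(\alpha),\ \hat\sigma_0^2(\alpha),\ \hat\sigma_1^2(\alpha)\bigr),\qquad\lambda\in\R,\ \alpha\in\R^p .
\]
Its dual cone consists of the vectors $\omega=(y,b,s_0,s_1)$ for which
\[
H_\omega=\begin{pmatrix}y&-b\hat\delta^\sT\\-b\hat\delta&\hat\Sigma(s)\end{pmatrix}\succeq0 .
\]

\begin{lemma}\label{lem:rank}
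Let $\hat\Sigma_0,\hat\Sigma_1\succ0$. If $(q,-2m',q_0,q_1)\in\cK$ with $q,q_0,q_1>0$, then some $\alpha$ has $\hat\sigma_k^2(\alpha)=q_k$ for $k=0,1$ and $\hat m(\alpha)^2\ge m'^2/q$.
\end{lemma}

\begin{proof}
Represent the point as a sum over pairs $(\lambda_j,\alpha_j)$ and put $A=\sum_j\alpha_j\alpha_j^\sT$. Then $\tr(\hat\Sigma_kA)=q_k$, and $\hat\delta^\sT A\hat\delta\ge m'^2/q$ by Cauchy--Schwarz. Let $B=q_1\hat\Sigma_0-q_0\hat\Sigma_1$, and let $U$ be an orthogonal matrix that diagonalizes $A^{1/2}BA^{1/2}$. For a uniform random sign vector $\epsilon$, the vector $\alpha=A^{1/2}U\epsilon$ has $\Ex\alpha\alpha^\sT=A$, and $\alpha^\sT B\alpha=\tr(BA)=0$ always. Some nonzero realization therefore has $\hat m^2/\hat\sigma_1^2\ge\hat\delta^\sT A\hat\delta/q_1$. Rescale it so that $\hat\sigma_1^2=q_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
Let $\alpha$ minimize $\hat E$, scaled so that $\alpha^\sT\hat\Sigma\alpha=1$. The point $(1,-2\hat m,\hat\sigma_0^2,\hat\sigma_1^2)$ is not interior to $\cK$. Otherwise Lemma~\ref{lem:rank} would give a direction with the same $\hat\sigma_k$ and a larger $|\hat m|$, contradicting Lemma~\ref{lem:E}. A supporting hyperplane gives $\omega\ne0$ such that $H_\omega\succeq0$ and the quadratic form of $H_\omega$ vanishes at $(1,\alpha)$. Hence $\hat\Sigma(s)\alpha=b\hat\delta$ and $y=b\hat m$. In particular $(b,s)\ne0$, so it can be normalized.
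\end{proof}

\subsection{A Resolvent Estimate}

The purpose of this subsection is to show that every linear inequality valid on $\cK$ is nearly valid for the fitted parameters of all points of $\cF$.

We first truncate. A Lipschitz function on $\R$, applied to symmetric matrices, is Lipschitz in the Frobenius norm with the same constant. Let $S_k$ be $\hat\Sigma_k$ with its eigenvalues clipped to $[c_1,C_1]$. It is a block of a $C$-Lipschitz function of $\bigl(\begin{smallmatrix}0&X_k\\X_k^\sT&0\end{smallmatrix}\bigr)$, so the map $G_k\mapsto S_k$ is $Cn^{-1/2}$-Lipschitz. Write $S(s)=s_0S_0+s_1S_1$.

For a unit vector $\omega$, let $\Lambda_\omega$ be the least eigenvalue of $H_\omega$ with $S(s)$ in place of $\hat\Sigma(s)$. It is $Cn^{-1/2}$-Lipschitz in the underlying standard Gaussian variables. Choose $\eta=K\eps$, with $K=K(\kappa)\ge1$ so large that
\[
\mathrm P(|\Lambda_\omega-\Ex\Lambda_\omega|\ge\eta/3)\le n^{-20}.
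\]
Call $\omega$ \emph{admissible} if $\Ex\Lambda_\omega\ge-2\eta/3$. This is a nonrandom property, and it implies $\mathrm P(\Lambda_\omega\le-\eta)\le n^{-20}$.

Fix a $1/n$-net of the unit sphere of $\R^4$ with at most $(3n)^4$ points. Let $\cG'$ be the event that $\cG$ holds and $|\Lambda_\omega-\Ex\Lambda_\omega|<\eta/3$ at all net points. Then $\mathrm P(\cG')\ge1-Cn^{-16}$. On $\cG$, the map $\omega\mapsto\Lambda_\omega=\lambda_{\min}(H_\omega)$ is $C$-Lipschitz. Therefore, on $\cG'$,
\begin{equation}\label{eq:net}
\text{each unit $\omega$ with $H_\omega\succeq0$ is within $1/n$ of an admissible net point.}
\end{equation}

Given $\omega$, let $W$ be $S(s)$ with all eigenvalues below $-\eta$ raised to $-\eta$. For $x\ge2\eta$ put
\[
R_x=(W+xI)^{-1},\qquad\hat\theta_k(x)=\tr(S_kR_x)/N_k .
\]
For every sample, $0\prec R_{2x}\preceq R_x\preceq3R_{2x}$ and $\|R_x\|\le2/x$. For $z\in\cF$ write
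\[
D_\omega(z)=y-2b\tilde m+s_0\tilde\sigma_0^2+s_1\tilde\sigma_1^2 .
\]

\begin{lemma}\label{lem:key}
Let $\omega$ be admissible and $2\eta\le x\le n^{-1/3}$. Define
\[
\theta_k=\Ex\hat\theta_k(2x),\qquad\bar\tau_k=x+\Ex\tr(\Sigma_kR_{2x})/N_k,\qquad\bar\theta_k=\frac{\bar\tau_k}{1+s_k\bar\tau_k}.
\]
Then $s_k^2\theta_k\le C$, $1+s_k\bar\tau_k>0$, and
\begin{equation}\label{eq:rel}
|(1-s_k\theta_k)\bar\tau_k-\theta_k|\le Cx(1+|s_k|\theta_k),\qquad|\bar\theta_k-\theta_k|\le Cx(1+|s_k|\theta_k)^2 .
\end{equation}
Moreover, every $z\in\cF$ satisfies
\begin{equation}\label{eq:key}
D_\omega(z)\ge\sum_{k=0}^1\Bigl\{\frac{(u_k+s_k\bar\theta_k\sigma_k)^2}{\bar\theta_k}+\frac{(w_k-b\bar\tau_k)^2}{\bar\tau_k}\Bigr\}-Cx .
\end{equation}
\end{lemma}

\begin{proof}
We construct a suitable $t$ and apply \eqref{eq:F}. Set
\[
\beta=\frac1{nx^2},\qquad L=\Ex\tr R_x^2,\qquad\nu=\sum_k\frac{s_k^2}{N_k},\qquad\Omega=x(1+\nu L).
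\]
Here $\beta\le1/\log n$ is small and $\nu\le2/n$. We will use
\begin{equation}\label{eq:nu}
\nu\sqrt{\beta L}=\sqrt{\beta\nu}\,\sqrt{\nu L}\le2\beta\Omega .
\end{equation}

\emph{Step 1: variances.} Let $R=R_{x'}$ with $x'\in\{x,2x\}$. The matrix $W$ is a $Cn^{-1/2}$-Lipschitz function of $(G_0,G_1)$, and $dR=-R\,(dW)R$ almost everywhere. So for a fixed symmetric matrix $B$,
\begin{equation}\label{eq:grad}
\begin{aligned}
\|\nabla\tr(BR)\|^2&\le Cn^{-1}\|RBR\|_F^2,\\
\|\nabla\tr(S_kR)\|^2&\le Cn^{-1}(\|R\|_F^2+\|RS_kR\|_F^2)\le C\beta\tr R^2 .
\end{aligned}
\end{equation}
For $B=e_ie_i^\sT$ we have $\|RBR\|_F=(R^2)_{ii}\le2R_{ii}/x$, whence $\Var R_{ii}\le C\beta\,\Ex R_{ii}^2$. As $\beta$ is small, the Poincar\'e inequality yields
\begin{equation}\label{eq:var}
\Var R_{ii}\le(\Ex R_{ii})^2,\qquad\Var\tr(BR)\le C\beta L\|B\|^2,\qquad\Var\tr(S_kR)\le C\beta L .
\end{equation}

\emph{Step 2: integration by parts.} The entries $(X_k)_{ji}$ are independent with variances $(\Sigma_k)_{ii}/N_k$. Writing $\partial_{ji}$ for the derivative in $(X_k)_{ji}$, we have
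\[
\Ex(\hat\Sigma_kR)_{ii}=(\Sigma_k)_{ii}\,\Ex\,\frac1{N_k}\sum_j\partial_{ji}(X_kR)_{ji}.
\]
Consider the open event on which $c_1I\prec\hat\Sigma_0,\hat\Sigma_1\prec C_1I$ and $\hat\Sigma(s)\succ-\eta I$. No truncation occurs there, so $\partial_{ji}W=s_k(e_ir_j^\sT+r_je_i^\sT)$, where $r_j^\sT$ is row $j$ of $X_k$. On this event,
\[
\frac1{N_k}\sum_j\partial_{ji}(X_kR)_{ji}=\{1-s_k\hat\theta_k(x')\}R_{ii}-\frac{s_k}{N_k}(RS_kR)_{ii}.
\]
By admissibility, the complement has probability at most $2n^{-20}$. Since $\|\partial_{ji}W\|\le C$ and $\Ex\|r_j\|^2\le1$, both sides of the last display have $L^2$ norm at most $Cx^{-2}\le Cn$. The same is true of $(\hat\Sigma_kR)_{ii}$ and $(S_kR)_{ii}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:stein}
\Ex(S_kR)_{ii}=(\Sigma_k)_{ii}\,\Ex\Bigl[\{1-s_k\hat\theta_k(x')\}R_{ii}-\frac{s_k}{N_k}(RS_kR)_{ii}\Bigr]+O(n^{-9}).
\end{equation}
Define $t_k(x')=s_k+x'-s_k^2\,\Ex\hat\theta_k(x')$. Multiply \eqref{eq:stein} by $s_k$ and sum over $k$. We have $\Ex(S(s)R)_{ii}=1-x'\Ex R_{ii}+O(n^{-9})$, $\Sigma_0+\Sigma_1=I$ and $RS_kR\succeq0$. Hence
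\begin{equation}\label{eq:diag}
\Sigma(t(x'))_{ii}\,\Ex R_{ii}\ge1-Cn^{-9}+\sum_j s_j^2(\Sigma_j)_{ii}\Cov\bigl(\hat\theta_j(x'),R_{ii}\bigr).
\end{equation}

\emph{Step 3: positivity.} Take $x'=x$. By \eqref{eq:var} and \eqref{eq:nu}, the sum in \eqref{eq:diag} is at most $C\beta\Omega\,\Ex(R_x)_{ii}$ in absolute value. Thus
\[
\Sigma(t(x))_{ii}\ge\frac{1-Cn^{-9}}{\Ex(R_x)_{ii}}-C\beta\Omega .
\]
Moving from $x$ to $2x$ more than compensates for this loss. Indeed $R_x-R_{2x}=xR_xR_{2x}\succeq xR_x^2/3$, so $\Ex\hat\theta_k(x)-\Ex\hat\theta_k(2x)\ge cxL/N_k$, and
\[
\Sigma(t(2x))-\Sigma(t(x))\succeq c\,\Omega I .
\]
From now on let $t=t(2x)$, that is, $t_k=s_k+2x-s_k^2\theta_k$. The matrix $\Ex R_x$ is diagonal, because the law of $(X_0,X_1)$ is invariant under sign changes of the coordinates. Since $\beta$ is small, we conclude that $\Sigma(t)\succ0$, and that $M=\Sigma(t)^{-1}$ satisfies
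\begin{equation}\label{eq:M}
\|M\|\le C/\Omega,\qquad M\preceq(1+1/n)\,\Ex R_x .
\end{equation}
Positivity also gives $\sum_ks_k^2\theta_k\Sigma_k\preceq3I$, so $s_k^2\theta_k\le C$.

\emph{Step 4: traces.} Take $x'=2x$ and $R=R_{2x}$. Multiply \eqref{eq:diag} by $(\Sigma_kM)_{ii}/N_k$ and sum over $i$. By \eqref{eq:var} and \eqref{eq:M}, the covariance term is bounded by
\[
\frac1{N_k}\Bigl|\sum_js_j^2\Cov\bigl(\hat\theta_j(2x),\tr(\Sigma_j\Sigma_kMR)\bigr)\Bigr|\le\frac{C\nu\beta L}{n\Omega}\le\frac{C\beta}{nx}=C\beta^2x .
\]
The term $Cn^{-9}$ contributes at most $Cn^{-9}/x$. Together these are less than $x$, so
\begin{equation}\label{eq:tau}
\tau_k(t)\le\tr(\Sigma_kM)/N_k\le\bar\tau_k .
\end{equation}

Next sum \eqref{eq:stein} over $i$ and divide by $N_k$. Using \eqref{eq:var} and $\Ex\tr(\Sigma_kRS_kR)\le CL$, we get
\[
|\theta_k-(1-s_k\theta_k)(\bar\tau_k-x)|\le C|s_k|L/N_k^2+Cn^{-9}.
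\]
Now $L\le(6/x)\,\Ex\tr R_{2x}\le CN_k\theta_k/x$ and $1/(nx)\le x$. So $d_k=(1-s_k\theta_k)\bar\tau_k-\theta_k$ obeys the first bound in \eqref{eq:rel}, and $|s_kd_k|\le Cx\le1/2$. Expanding gives
\[
(1+s_k\bar\tau_k)(1-s_k\theta_k)=1+s_kd_k>0 .
\]
One factor is positive whatever the sign of $s_k$, so both are. It follows that $\bar\theta_k=(\theta_k+d_k)/(1+s_kd_k)$. Hence $\bar\theta_k-\theta_k=d_k(1-s_k\theta_k)/(1+s_kd_k)$, which gives the second bound in \eqref{eq:rel}. In particular, $s_k^2|\bar\theta_k-\theta_k|\le Cx$.

\emph{Step 5: the means.} If $\Lambda_\omega>-\eta$, taking a Schur complement shows that $b^2\hat\delta^\sT R_x\hat\delta\le y+\eta$. By admissibility and Cauchy--Schwarz, $b^2\,\Ex\hat\delta^\sT R_x\hat\delta\le y+x$. As $\hat\delta$ is independent of $R_x$,
\[
\Ex\hat\delta^\sT R_x\hat\delta=\delta^\sT(\Ex R_x)\delta+\sum_k\Ex\tr(\Sigma_kR_x)/n_k .
\]
With \eqref{eq:M}, $R_{2x}\preceq R_x$ and $n_k/N_k\le1+2/n$, this gives
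\begin{equation}\label{eq:Q}
b^2(\delta^\sT M\delta+\bar\tau_0+\bar\tau_1)\le y+Cx .
\end{equation}

\emph{Step 6: completing squares.} By \eqref{eq:F} and \eqref{eq:tau},
\begin{align*}
D_\omega(z)\ge{}&y+\{a^\sT\Sigma(t)a-2b\delta^\sT a\}+\sum_k\Bigl\{\frac{w_k^2}{\bar\tau_k}-2bw_k\Bigr\}\\
&+\sum_k\Bigl\{s_k(\sigma_k+u_k)^2+\frac{u_k^2}{\bar\tau_k}-t_k\sigma_k^2\Bigr\}.
\end{align*}
The first brace is at least $-b^2\delta^\sT M\delta$. The second equals $(w_k-b\bar\tau_k)^2/\bar\tau_k-b^2\bar\tau_k$. Since $s_k+1/\bar\tau_k=1/\bar\theta_k$, the third equals
\[
(u_k+s_k\bar\theta_k\sigma_k)^2/\bar\theta_k-\{s_k^2(\bar\theta_k-\theta_k)+2x\}\sigma_k^2 .
\]
Now \eqref{eq:Q} and the last bound of Step~4 give \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} We use the following comparison \citep{gordon}. Let $A_{ij}$ and $B_{ij}$ be finite centered Gaussian arrays with $\Ex A_{ij}A_{i'j'}\ge\Ex B_{ij}B_{i'j'}$, with equality when $i=i'$. Then, for all real $f_i$ and $\lambda$,
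\[
\Ex\max_i(f_i+\lambda\max_jA_{ij})\le\Ex\max_i(f_i+\lambda\max_jB_{ij}).
\]
This is Slepian's inequality for $\lambda\ge0$ and Gordon's for $\lambda<0$. It extends by approximation to the continuous processes on compact sets used next.

For $\alpha\in\bbS$, $x=\Sigma_k^{1/2}\alpha$ and a unit vector $e\in\R^{N_k}$, take
\[
A_{\alpha,e}=e^\sT G_kx+g_0\|x\|,\qquad B_{\alpha,e}=\|x\|\,g^\sT e+h^\sT x,
\]
where $g_0,g,h$ are independent standard Gaussian. The covariances differ by $(\|x\|\|x'\|-x^\sT x')(1-e^\sT e')$, which is nonnegative and vanishes when $\alpha=\alpha'$. Also $\|x\|\le1$ and $\Ex\bigl|\|g\|-\sqrt{N_k}\bigr|\le2$. So for continuous $f$ and $|\lambda|\le1$,
\begin{equation}\label{eq:cmp}
\Ex\max_{\bbS}\{f(\alpha)+\lambda u_k(\alpha)\}\le\Ex\max_{\bbS}\{f(\alpha)+\lambda\xi_k^\sT\alpha\}+Cn^{-1/2},
\end{equation}
where $\xi_k=\Sigma_k^{1/2}h/\sqrt{n_k}$. Replacing $N_k$ by $n_k$ here costs only $O(1/n)$.

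Let $Z'(\alpha)$ be $Z(\alpha)$ with $u_k$ replaced by $\xi_k^\sT\alpha$, and fix a unit vector $q\in\R^8$. Apply \eqref{eq:cmp} for $k=0$ and then for $k=1$, each time conditionally on the other variables. If $\alpha'$ is a measurable maximizer of $q^\sT Z'$ on $\bbS$, we obtain
\[
\Ex\max_{\bbS}q^\sT Z\le q^\sT\Ex Z'(\alpha')+Cn^{-1/2}.
\]
Since $w_k=\zeta_k^\sT\alpha$, Lemma~\ref{lem:bessel} shows that $\Ex Z'(\alpha')\in\Pi\cF$. The maximum on the left is $Cn^{-1/2}$-Lipschitz in the standard Gaussian variables. Thus, with probability at least $1-n^{-20}$,
\[
\max_{\alpha\in\bbS}q^\sT Z(\alpha)\le\max_{z\in\cF}q^\sT\Pi z+C\eps .
\]
On $\cG$ both sides are $C$-Lipschitz in $q$. A union bound over a $1/n$-net extends the inequality to all unit $q$, with probability at least $1-Cn^{-12}$. Since $\Pi\cF$ is compact and convex, this is part~1.

\emph{Part 2.} Work on $\cG'$. For $z\in\cF$, let $Q=(1,-2\tilde m,\tilde\sigma_0^2,\tilde\sigma_1^2)$, which is bounded by \eqref{eq:Fb}. By \eqref{eq:net} and Lemma~\ref{lem:key} with $x=2\eta$, we have $\omega^\sT Q=D_\omega(z)\ge-C\eps$ for all unit $\omega$ in the dual cone of $\cK$. This means that $\dist(Q,\cK)\le C\eps$. Lemma~\ref{lem:rank} then gives a vector $\alpha$ with $|\hat\sigma_k(\alpha)-\tilde\sigma_k|\le C\eps$ and $|\hat m(\alpha)|\ge|\tilde m|-C\eps$. Lemma~\ref{lem:E} yields $\hat E(\alpha)\le\tilde E(z)+C\eps$, and $\alpha$ may be rescaled to lie in $\bbS$.

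Finally, let $z$ correspond to $\hat\alpha$ in part~1. By Lemma~\ref{lem:E}, $V\le\tilde E(z)\le\hat E(\hat\alpha)+C\eps$. By part~2, $\hat E(\hat\alpha)\le V+C\eps$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

The event constructed above is contained in $\cG$. Theorem~\ref{thm:main}, \eqref{eq:Fb} and Lemma~\ref{lem:E} give $\sup_{\bbS}|\hat E-E|\le C(\sqrt{p/n}+\eps)$, which proves part~1.

For part~2 we first show that
\begin{equation}\label{eq:gain}
V\le E_*-cp/n .
\end{equation}
Let $\alpha_0\in\bbS$ minimize $E$, and choose $k$ with $n_k=n$. Keep the Bayes rule along $\alpha_0$ fixed. Let $f(u,w)$ be its error when $\sigma_k$ is increased by $u$ and $m_k$ by $(-1)^kw$. In terms of the standardized observation $U\sim\cN(0,1)$, this rule errs on class $k$ when $q(U)>0$, where $q$ is a polynomial of degree at most two that takes both signs. We have
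\[
\nabla f(0)=\frac1{2\sigma_k}\Bigl(\Cov(U^2,1_{q(U)>0}),\ (-1)^k\Cov(U,1_{q(U)>0})\Bigr).
\]
This vector is nonzero, because $\Cov(q(U),1_{q(U)>0})>0$. It is continuous in $(m,\sigma_0,\sigma_1)$ on the compact set where $\sigma_0^2+\sigma_1^2=1$ and $\kappa\le\cE\le\frac12-\kappa$. So $\|\nabla f(0)\|\ge c$. The second derivatives of $f$ are bounded by $C$ near the origin.

Let $(d_1,d_2)=-\nabla f(0)/\|\nabla f(0)\|$. Apply Lemma~\ref{lem:bessel} to $\alpha=\alpha_0+\lambda(d_1\xi_k+d_2\zeta_k)$ with $0<\lambda\le c$. The resulting point has $a=\alpha_0$, and its variances are within $\lambda^2p/n$ of those of $\alpha_0$. Also $(u_k,w_k)=\lambda(d_1,d_2)\tr(\Sigma_k)/n$ and $u_{1-k}=w_{1-k}=0$. Since \eqref{eq:F} is homogeneous, a rescaling of this point lies in $\cF$. Hence $V\le E_*-c\lambda p/n+C\lambda^2p/n$, and a small constant $\lambda$ gives \eqref{eq:gain}.

Now let $z$ correspond to $\hat\alpha$. Taking $t=(1,1)$ in \eqref{eq:F} gives
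\[
\sum_k(u_k^2+w_k^2)\le\frac pn(1-\|a\|^2)\le\frac pn\{\sin^2\angle(\hat\alpha,v)+C\eps\}.
\]
By Lemma~\ref{lem:E}, \eqref{eq:main} and \eqref{eq:gain},
\[
E(\hat\alpha)\le E_*-cp/n+C\sqrt{p/n}\,\sin\angle(\hat\alpha,v)+C\sqrt{\eps p/n}+C\eps .
\]
The last two terms are absorbed when $p/n$ exceeds a large multiple of $\eps$. This proves part~2. Under the hypothesis of part~3, part~2 gives $\kappa\sin^2\angle(\hat\alpha,v)\le C\sqrt{p/n}\,\sin\angle(\hat\alpha,v)$, and the remaining bounds follow at once. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

For $r\ge0$ and $0\le h<1$, let $T(r,h)=1-2\cE(2r,1+h,1-h)$, the total variation distance between the two normal laws. Then $\tilde E=\{1-T(|r|,|h|)\}/2$, where
\[
r=\frac{\tilde m}{\tilde\sigma_0+\tilde\sigma_1},\qquad h=\frac{\tilde\sigma_0-\tilde\sigma_1}{\tilde\sigma_0+\tilde\sigma_1}.
\]
The jump in the theorem comes from the second statement of the next lemma.

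\begin{lemma}\label{lem:ell}
For $0<h<1$ we have $T(0,h)\ge T(h\sqrt{P(h)},0)>T(h,0)$. For $r_1>0$ and $0<h_1<1$, the maximum of $T$ over $r^2/r_1^2+h^2/h_1^2\le1$ can be attained only at $(r_1,0)$ or $(0,h_1)$.
\end{lemma}

\begin{proof}
The function $P=P(h)>1$ has a positive derivative. The function
\[
K=(1-h^2)P=1-\sum_{j\ge1}\frac{2h^{2j}}{4j^2-1}
\]
lies in $(0,1)$ and has a negative derivative. Define $0<x\le y$ by $xy=P$ and $y-x=r/h$. Substitution shows that the two densities cross at $(1-h)(x+hy)$ and $-(1-h)(y+hx)$. Therefore
\begin{equation}\label{eq:T}
T(r,h)=\Phi(x+hy)-\Phi(x-hy)+\Phi(y+hx)-\Phi(y-hx),
\end{equation}
while $T(r,0)=2\Phi(r)-1$. The common values of the densities at the crossings are $A=\phi(x+hy)/(1-h)$ and $B=\phi(y+hx)/(1-h)$. The motion of the crossings does not contribute to first derivatives, so
\[
\partial_rT=2(A-B),\qquad\partial_hT=2(xA+yB),\qquad A/B=e^{KS},\quad\text{where }S=\tfrac12(y/x-x/y).
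\]
In particular, $T$ is strictly increasing in each variable.

\emph{The first statement.} Here $x=y=\sqrt P$, and only the first inequality needs proof. If $h\le4/5$, then $P\le\frac54\log3<2\log2$, so
\[
T(0,h)=2e^{-P/2}\int_{-hx}^{hx}\phi(z)\cosh(xz)\,dz\ge T(hx,0).
\]
If $h\ge4/5$, the claim is equivalent to $\int_{hx}^{(1+h)x}\phi\ge\int_0^{(1-h)x}\phi$. It suffices to show $\int_h^{1+h}e^{-Pz^2/2}dz\ge1-h$. Put $\lambda=\artanh h\ge\log3$. By Jensen's inequality, the integral is at least
\[
e^{-\lambda(h+1+1/(3h))/2}\ge e^{-7\lambda/6}\ge2e^{-2\lambda}\ge1-h .
\]

\emph{The second statement.} Let $T_0=\max\{T(r_1,0),T(0,h_1)\}$. Choose $r_2\ge r_1$ and $h_2\ge h_1$ with $T(r_2,0)=T(0,h_2)=T_0$. The level curve $T=T_0$ is the graph of a continuous decreasing function $r(h)$ on $[0,h_2]$, smooth in the interior. It is enough to show that, except at its ends, it lies strictly outside the ellipse with semi-axes $r_2$ and $h_2$. Along the curve,
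\[
\Gamma:=-\frac{d(r^2)}{d(h^2)}=\frac{(y-x)(xA+yB)}{A-B}=P\,J(S,K),
\]
where
\[
J=1+f_1-f_2,\qquad f_1=\frac{2S}{e^{KS}-1},\qquad f_2=\sqrt{1+S^2}-S .
\]
Clearly $\partial_KJ<0$. We claim that $\partial_SJ<0$ wherever $J\ge1$. If $KS\ge2$, then
\[
-S\,\partial_Sf_1/f_1=\frac{KS}{1-e^{-KS}}-1>1>-S\,\partial_Sf_2/f_2,
\]
and the claim follows from $f_1\ge f_2>0$. If $\varsigma=KS/2<1$, write $J=1+S\coth\varsigma-\sqrt{1+S^2}$. The expansion $\varsigma\coth\varsigma=1+\sum_{j\ge1}2\varsigma^2/(\varsigma^2+\pi^2j^2)$ gives $(\varsigma\coth\varsigma)'\le2\varsigma/3$. As $S\ge2\varsigma$, we get $\partial_SJ\le2\varsigma/3-2\varsigma/\sqrt{1+4\varsigma^2}<0$.

As $h$ increases along the curve, $S$ decreases, because $\sqrt{y/x}-\sqrt{x/y}=r/(h\sqrt P)$. So $\Gamma$ has a positive derivative wherever $J\ge1$. By the first statement, $\bar\Gamma=r_2^2/h_2^2\ge P(h_2)\ge P(h)$. Hence $J\ge1$ at every zero of $\Gamma-\bar\Gamma$. It follows that there is at most one zero, and that the sign changes there from negative to positive.

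The function $r^2-\bar\Gamma(h_2^2-h^2)$ vanishes at both ends of the curve, and its derivative in $h^2$ is $\bar\Gamma-\Gamma$. So it first increases and then decreases, and it is positive in the interior.
\end{proof}

We now prove the theorem. Both models satisfy \eqref{eq:A}. We rescale profiles so that $\sigma_0=1$, drop their first coordinate, and write $m=\delta^\sT a$. In each case the resulting image of $\cF$ converges in Hausdorff distance to a compact set. By \eqref{eq:main} and the Borel--Cantelli lemma, almost surely every limit point of the profile of $\hat\alpha$ minimizes $\tilde E$ on that set.

\emph{Part 1.} Here $\tau_k(t)=p/\{n(t_0+t_1)\}$ for all $t$ with $t_0+t_1>0$. So \eqref{eq:F} forces $\sigma_1=\sigma_0=1$, and the limit set is the ellipsoid
\[
\frac{m^2}{\Delta^2}+\frac{u_0^2+u_1^2+w_0^2+w_1^2}{\gamma}\le1 .
\]
Let $D=\Delta^2+2\gamma$. Given $\tilde m$, the least value of $m^2/\Delta^2+(w_0^2+w_1^2)/\gamma$ is $\tilde m^2/D$. It is attained only at $(m,w_0,w_1)=\tilde m(\Delta^2,\gamma,\gamma)/D$. Put $\lambda=(\tilde\sigma_0+\tilde\sigma_1)/2$ and $\lambda_*=1-\gamma/2$. The remaining constraint $\gamma\tilde m^2/D+\sum_k(\tilde\sigma_k-1)^2\le\gamma$, divided by $2\lambda^2$, reads
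\[
2\gamma r^2/D+h^2+\lambda_*(1/\lambda-1/\lambda_*)^2\le h_*^2 .
\]
Thus $(r,h)$ ranges over the ellipse with semi-axes $r_*=\sqrt{D/(4-2\gamma)}$ and $h_*$. On its boundary, $\lambda=\lambda_*$ and $(m,w_0,w_1)$ has the form just given. By Lemma~\ref{lem:ell}, only the ends of the axes can be optimal. By \eqref{eq:T}, $T(r_*,0)-T(0,h_*)$ has the sign of $\Delta^2-\Delta_c^2$. At $\Delta=0$ we have $r_*=h_*$, so the same lemma gives $\Delta_c^2>0$.

If $\Delta^2<\Delta_c^2$, the optimum has $r=0$ and $m=0$. The two true projected laws coincide while the fitted ones differ, so both errors tend to $1/2$. If $\Delta^2>\Delta_c^2$, the optimum has $h=0$, $|\tilde m|=2\lambda_*r_*$, $|m|=\Delta^2\sqrt{\lambda_*/D}$ and $w_0=w_1$. The fitted rule then cuts at the true midpoint with the correct orientation, so both errors tend to $\Phi(-|m|/2)$.

\emph{Part 2.} Write $\sigma_1^2=\ell-(\ell-1)\chi$. We have $\Sigma(t)=\diag(A,B,\dots,B)$ with arbitrary $A,B>0$, and
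\[
\tau_k(t)=\frac{p-1}{nB}+\frac{\ell^k}{nA},\qquad t_0+t_1\sigma_1^2=A(1-\chi)+B\chi .
\]
Thus $0\le\chi\le1$. The condition $\|(u,w)\|^2\le\chi(p-1)/n$ is sufficient for \eqref{eq:F} with $a=0$. Taking $A=n^{-1/2}$ and $B=1$ shows that $\|(u,w)\|^2\le\gamma\chi+o(1)$ is necessary. So the limit set is given by $m=0$, $0\le\chi\le1$ and $\|(u,w)\|^2\le\gamma\chi$.

Let $H$ be the maximum of $-h$ on this set. For a unit vector $(d_1,d_2)$ and fixed $\chi$,
\begin{multline*}
\max_{u,w}\{d_1\tilde m+d_2(\tilde\sigma_1-\tilde\sigma_0)-H(\tilde\sigma_0+\tilde\sigma_1)\}\\
=d_2(\sigma_1-1)-H(1+\sigma_1)+\sqrt{2(1+H^2)\gamma\chi}.
\end{multline*}
This is largest at $d_2=1$, where it is nonpositive by the definition of $H$. Hence $r^2+h^2\le H^2$, and $h=H$ is possible only if $\chi=1$. By Lemma~\ref{lem:ell}, the minimizers of $\tilde E$ are the points with $|h|=H$.

It remains to maximize $\tilde\sigma_1/\tilde\sigma_0$. The maximum value is the number $g$ for which $\max(\tilde\sigma_1-g\tilde\sigma_0)=0$, that is,
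\[
g=\max_{0\le\chi\le1}\Bigl\{\sqrt{\ell-(\ell-1)\chi}+\sqrt{\gamma(1+g^2)\chi}\Bigr\}.
\]
The expression in braces is strictly concave in $\chi$. At the optimum, $w=0$ and $(u_0,u_1)=(-g,1)\sqrt{\gamma\chi/(1+g^2)}$.

Note that $\ell_c-1=\sqrt{\gamma(1+\ell_c^2)}$. If $\ell\le\ell_c$, the equation holds with $g=\ell_c$ and $\chi=1$, because the derivative in $\chi$ there is $(\ell_c-\ell)/2\ge0$. All minimizers then have $\sigma_1=\sigma_0$, and the error tends to $1/2$.

If $\ell>\ell_c$, apply Cauchy--Schwarz: the braces are at most $[\ell+\ell\gamma(1+g^2)/(\ell-1)]^{1/2}$. For the value of $g$ in the theorem this bound equals $g$, and it is attained when $\sigma_1=\ell/g$. This point has $0<\chi<1$, since $\ell>\ell_c$ gives $\sqrt\ell<g<\ell$. The section $\chi=1$ is symmetric under $h\mapsto-h$, so it contains no minimizer. Substitution gives $u_0=-\gamma\ell/(\ell-1)$. The fitted rule assigns $(-\xi,\xi)$ to class~0, and its error is $\Phi(-\xi)+\Phi(\xi/\sigma_1)-\frac12$. \qed

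\subsection{Proof of Theorem~\ref{thm:corr}}

Work on the intersection of $\cG'$ with the event of Theorem~\ref{thm:main}, and take an extreme triple. Multiply $(\alpha,b)$ by a factor in $[c,C]$ so that $\alpha\in\bbS$. The true, fitted and corrected parameters all scale by this factor. Put $y=b\hat m=\alpha^\sT\hat\Sigma(s)\alpha$ and $\omega=(y,b,s)$. The quadratic form of $H_\omega$ at $(\lambda,\alpha')$ equals $(\alpha'-\lambda\alpha)^\sT\hat\Sigma(s)(\alpha'-\lambda\alpha)$. So $H_\omega\succeq0$, and the form vanishes at $(1,\alpha)$.

Divide $\omega$ and the ridge $\rho$ in \eqref{eq:check} by $\|\omega\|\in[c,C]$. This leaves $s_k\vartheta_k$ and $b\vartheta_k$ unchanged. Now $\|\omega\|=1$, $\|(b,s)\|\ge c$, and the ridge $\rho'$ lies in $[c\rho,C\rho]$.

Let $\omega'=(y',b',s')$ be the admissible net point given by \eqref{eq:net}. The quantities of Lemma~\ref{lem:key} refer to $\omega'$ from here on. There are nonrandom $x_1=c\rho$ and $x_2=C\rho$ such that
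\[
\hat\Sigma(s')+2x_1I\preceq\hat\Sigma(s)+\rho'\hat\Sigma\preceq\hat\Sigma(s')+2x_2I .
\]
Both lie in $[2\eta,n^{-1/3}]$ for large $n$. No truncation occurs on $\cG'$, so
\begin{equation}\label{eq:sand}
\hat\theta_k(2x_2)\le\vartheta_k\le\hat\theta_k(2x_1).
\end{equation}

Fix $x\in\{x_1,x_2\}$, and let $z\in\cF$ correspond to $\alpha$ in Theorem~\ref{thm:main}. Then $D_{\omega'}(z)\le C\eps$. By \eqref{eq:key}, the coordinates of $z$ satisfy
\begin{equation}\label{eq:sq}
(u_k+s_k'\bar\theta_k\sigma_k)^2\le C\rho\,\bar\theta_k,\qquad(w_k-b'\bar\tau_k)^2\le C\rho\,\bar\tau_k .
\end{equation}

We claim that $\theta_k\le C$. Note that $c\theta_k\le\bar\tau_k\le C\theta_k+x$, and let $c_2$ be a small constant.
\begin{itemize}
\item If $|s_k'|\ge c_2$, use $s_k'^2\theta_k\le C$.
\item If $|b'|\ge c_2$, the second bound in \eqref{eq:sq} and $|w_k|\le1$ give $\bar\tau_k\le C$.
\item Otherwise $|s_{1-k}'|\ge c$. According to its sign, $S(s')\succeq cI$ for every sample or $S(s')\preceq-cI$ for every sample. Admissibility excludes the latter, so $\|R_{2x}\|\le C$.
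\end{itemize}
This proves the claim. Combining it with \eqref{eq:rel} and \eqref{eq:sq}, we find that
\begin{equation}\label{eq:aff}
|u_k+s_k'\theta\sigma_k|+|(1-s_k'\theta)w_k-b'\theta|\le C\sqrt\rho
\end{equation}
holds at $\theta=\theta_k$.

Next we pass from $\theta_k$ to $\hat\theta_k=\hat\theta_k(2x)$. By \eqref{eq:grad} and $\tr R_{2x}^2\le CN_k\hat\theta_k/x$, we have $\|\nabla\hat\theta_k\|^2\le C\beta^2x\,\hat\theta_k$. So $\hat\theta_k^{1/2}$ is $C\beta\sqrt x$-Lipschitz, with $\beta\le1/\log n$. By the Poincar\'e inequality, its mean is within $C\beta\sqrt x$ of $\theta_k^{1/2}$. Hence $|\hat\theta_k^{1/2}-\theta_k^{1/2}|\le\sqrt x$, except with probability $2e^{-c\log^2n}$. We add this requirement to our event, for all admissible net points and both values of $k$ and of $x$.

Then $\hat\theta_k\le C$, and \eqref{eq:aff} holds at both ends of \eqref{eq:sand}. Its left side is convex in $\theta$, so it holds at $\theta=\vartheta_k$. Replacing $\omega'$ by $\omega$ and $\Pi z$ by $Z(\alpha)$ costs $O(\eps)$. Along $\alpha$ we therefore have
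\[
|\hat\sigma_k-(1-s_k\vartheta_k)\sigma_k|+|(1-s_k\vartheta_k)w_k-b\vartheta_k|\le C\sqrt\rho .
\]
Since $\sigma_k,\hat\sigma_k\in[c,C]$, this gives $c\le1-s_k\vartheta_k\le C$, and then the stated bounds on $\check\sigma_k$ and $\check m_k$.

The extreme triples form a compact set on which \eqref{eq:check} is continuous, so Algorithm~\ref{alg} is well defined. By Lemma~\ref{lem:E}, $\Err(\check\psi)$ exceeds the minimum in its first step by at most $C\sqrt\rho$. That minimum is at most $E(\alpha)+C\sqrt\rho$ for every extreme triple. Finally, any rule based on the projection on $\alpha$ has error at least $E(\alpha)$. The LDA direction belongs to an extreme triple with $s\propto(N_0,N_1)$, and $\hat\alpha$ belongs to one by Proposition~\ref{prop:triple}. \qed

\end{document}
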